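# Structural Averaged Controllability for Linear Ensemble Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neshaei Moghaddam, Chen, and Gharesifard proved that a sparsity pattern admits an averaged controllable continuum ensemble of linear systems exactly when it is accessible and its core has a row-saturating matching. We give a short, self-contained proof. It holds for any number of inputs and for any probability space of parameters that can be split into arbitrarily many sets of positive measure. The proof rests on two facts. Averaging produces every linear combination of Kalman matrices of constant systems with the given pattern, and a sign change together with a rescaling isolates any entry that is not structurally zero. The core and the cyclic part of the graph are thus handled by one argument.

## 1. Introduction

In ensemble control, a single input has to serve a whole parametrized family of systems, as happens in the control of quantum spins [LK06]. Steering every member of the family can be impossible, notably for real-analytic linear ensembles over parameter spaces of dimension at least two [Che23]. Zuazua [Zua14] proposed steering the mean state instead, and showed that this is possible exactly when an averaged Kalman matrix has full row rank.

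Following Lin's approach to single systems [Lin74], Gharesifard and Chen [GC22] asked which sparsity patterns contain an averaged controllable ensemble. They answered the question for one input in [CG23], in terms of the *core*, the part of the graph that cannot be reached from a cycle. Neshaei Moghaddam, Chen, and Gharesifard [NCG26, Theorem 3.7] then settled the case of arbitrarily many inputs, where the conditions are accessibility and a matching condition on the core.

The sufficiency proof in [NCG26], the only earlier one we know for several inputs, has two stages. An algorithm first assigns weights along the maximal paths of the core, so as to give the core a prescribed averaged controllability matrix. The remaining nodes are then treated by extending the method of [CG23]. This involves pruning the graph to a reduced form, classifying its walks, using irrational powers of a radial function as weights, and a density argument in $L^2$.

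We replace both stages by one matrix identity, equation (4) below. It shows that any finite number of block columns of the averaged controllability matrix of the *whole* graph can be prescribed, subject only to their structural zeros. A node that is reached through a cycle has infinitely many columns available to it, so a matching of the core extends greedily to all nodes. It then suffices to prescribe the 0–1 matrix of the extended matching.

The characterization is due to [NCG26], and so is the plan of combining a value assignment with a matching. Disjoint pieces of the parameter space and cancellation by opposite signs also occur in their Algorithm 1. The link between rank and matchings is classical (see [Edm67]), and separating components by scalings is the familiar device behind weight-space decompositions. Our contribution is to apply this device to the linear span of the Kalman matrices of the pattern. No result of these papers is assumed.

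Section 2 sets up the problem. Section 3 proves the assignment theorem, then the main result, and ends with two refinements. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notation

We work with matrices made of consecutive blocks of $m$ columns. *Column* $(k,i)$ is the $i$-th column of the $k$-th block, that is, column number $(k-1)m+i$. *Position* $(h;k,i)$ lies in row $h$ and column $(k,i)$. The matrix $U_{h;k,i}$ has a $1$ in this position and zeros elsewhere.

A *sparsity pattern* $\mathcal S$ is a matrix with entries in $\{0,*\}$, and $\mathcal P(\mathcal S)$ is the space of real matrices of the same size that vanish wherever $\mathcal S$ does. The bipartite graph $\mathscr B(\mathcal S)$ joins a row to a column when their common position is starred. A *row-saturating matching* of $\mathscr B(\mathcal S)$ is thus a choice of one starred position in each row, no two in the same column. If there are no rows, the empty choice qualifies.

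### 2.2. Graph-theoretic notation

Let $\mathcal G_{n,m}$ be the set of digraphs with state nodes $\alpha_1,\dots,\alpha_n$ and input nodes $\beta_1,\dots,\beta_m$ in which no edge enters an input node. Self-loops are allowed and count as cycles. Walks may repeat nodes, paths may not, and length is the number of edges traversed. A graph $G\in\mathcal G_{n,m}$ is *accessible* if every state node can be reached from some input node.

**Definition 2.1.** The *core* $G^*$ is obtained from $G$ by deleting all nodes that lie on a cycle or can be reached from one. We number its state nodes $\alpha_1,\dots,\alpha_{n^*}$.

### 2.3. Problem formulation

Let $(\Sigma,\mu)$ be a probability space. Unless stated otherwise, we assume:

**(P)** For every $q\ge1$, there is a partition of $\Sigma$ into $q$ measurable sets of positive measure.

This covers the continuum ensembles of [NCG26], where $\Sigma$ is a manifold of positive dimension and $\operatorname{supp}\mu$ contains a nonempty open set. Indeed, that set contains $q$ disjoint nonempty open sets, each of positive measure, and the rest of $\Sigma$ can be added to one of them. The absolute continuity assumed in [NCG26] will not be needed.

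Given bounded measurable maps $A:\Sigma\to\mathbb R^{n\times n}$ and $B:\Sigma\to\mathbb R^{n\times m}$, consider
$$
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma. \tag{1}
$$

**Definition 2.2.** The pair $(A,B)$ is *averaged controllable* if, for every bounded measurable $x(0,\cdot)$, every $x^*\in\mathbb R^n$, and every $T>0$, some integrable $u:[0,T]\to\mathbb R^m$ yields $\int_\Sigma x(T,\sigma)\,d\mu=x^*$.

For $N\ge1$, define the Kalman matrix and its average by
$$
K_N(A,B):=[\,B,\ AB,\ \dots,\ A^{N-1}B\,],\qquad \mathcal C_N(A,B):=\int_\Sigma K_N(A,B)\,d\mu .
$$
We include the standard proof of Zuazua's criterion for completeness.

**Lemma 2.3** ([Zua14]). *The pair $(A,B)$ is averaged controllable if and only if $\mathcal C_N(A,B)$ has rank $n$ for some $N$.*

*Proof.* Put $F(t):=\int_\Sigma e^{tA}B\,d\mu=\sum_{k\ge0}\frac{t^k}{k!}\int_\Sigma A^kB\,d\mu$. By variation of constants, the mean state of (1) at time $T$ is $\int_0^TF(T-t)u(t)\,dt$ plus a term independent of $u$. So averaged controllability means that this linear function of $u$ is onto $\mathbb R^n$ for every $T>0$. A vector $y$ is orthogonal to its range if and only if $y^\top F=0$ on $[0,T]$, as one sees by taking $u(t)=F(T-t)^\top y$. By the power series, this holds if and only if $y^\top\int_\Sigma A^kB\,d\mu=0$ for all $k\ge0$. Hence the range is the span of the columns of these integrals. ∎

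A pair $(A,B)$ is *compliant* with $G\in\mathcal G_{n,m}$ if $A_{hj}\equiv0$ unless $\alpha_j\to\alpha_h$ is an edge, and $B_{hi}\equiv0$ unless $\beta_i\to\alpha_h$ is an edge. We view the remaining entries as edge weights, and write $\mathbb V(G)$ for the set of bounded measurable compliant pairs. The graph $G$ is *structurally averaged controllable* if some pair in $\mathbb V(G)$ is averaged controllable.

For a compliant pair, expanding the matrix product gives
$$
(A^{k-1}B)_{hi}=\sum_{\tau}\ (\text{product of the edge weights along }\tau), \tag{2}
$$
where $\tau$ runs over the walks of length $k$ from $\beta_i$ to $\alpha_h$. This leads to two sparsity patterns:

- $\mathcal S_N$, of size $n\times mN$, has a star at $(h;k,i)$ exactly when $G$ has a walk of length $k$ from $\beta_i$ to $\alpha_h$.
- $\mathcal S_{G^*}$, of size $n^*\times mn^*$, has a star at $(h;k,i)$ exactly when $G^*$ has a path of length $k$ from $\beta_i$ to $\alpha_h$.

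By (2), $\mathcal C_N(A,B)\in\mathcal P(\mathcal S_N)$ for every $(A,B)\in\mathbb V(G)$.

## 3. Main result and proof

### 3.1. Controllability matrix assignment

We first show that the zeros of $\mathcal S_N$ are the only constraint on $\mathcal C_N(A,B)$. For acyclic graphs, this is [NCG26, Theorem 3.1].

**Theorem 3.1.** *Assume (P). For every $G\in\mathcal G_{n,m}$, $N\ge1$, and $M\in\mathcal P(\mathcal S_N)$, there is a pair $(A,B)\in\mathbb V(G)$ with $\mathcal C_N(A,B)=M$.*

The key step concerns constant pairs and does not involve $\Sigma$.

**Lemma 3.2.** *Let $\mathcal L$ be the linear span of the matrices $K_N(A,B)$, taken over all constant pairs compliant with $G$. Then $\mathcal P(\mathcal S_N)\subseteq\mathcal L$.*

*Proof.* Fix a starred position $(h;k,i)$. It suffices to show that $U_{h;k,i}\in\mathcal L$.

Let $(A_0,B_0)$ give weight $0$ to the edges leaving input nodes other than $\beta_i$, and weight $1$ to all other edges of $G$. Only the $i$-th column of $A_0^{j-1}B_0$ can be nonzero. By (2), its $h$-th entry is the number $w_j$ of walks of length $j$ from $\beta_i$ to $\alpha_h$. In particular, $w_k>0$.

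Let $D$ be the $n\times n$ identity matrix with its $h$-th diagonal entry changed to $-1$. For every real $t$, the pairs $(tA_0,B_0)$ and $(tDA_0D,DB_0)$ are compliant with $G$. Since $D^2=I$, the Kalman matrix of the second pair is $D$ times that of the first. Subtracting them therefore cancels all rows except row $h$:
$$
K_N(tA_0,B_0)-K_N(tDA_0D,DB_0)=2\sum_{j=1}^{N}t^{j-1}\,w_j\,U_{h;j,i}. \tag{4}
$$
This polynomial in $t$ takes all its values in $\mathcal L$. By Lagrange interpolation, its coefficients are linear combinations of its values, so they too lie in $\mathcal L$. As $w_k\neq0$, we obtain $U_{h;k,i}\in\mathcal L$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, we can write $M=\sum_{r=1}^q c_rK_N(A_r,B_r)$ with real numbers $c_r$ and constant compliant pairs $(A_r,B_r)$. Partition $\Sigma$ into sets $\Sigma_1,\dots,\Sigma_q$ of positive measure, and put
$$
A(\sigma):=A_r,\qquad B(\sigma):=\frac{c_r}{\mu(\Sigma_r)}\,B_r\qquad\text{for }\sigma\in\Sigma_r. \tag{5}
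$$
Then $(A,B)\in\mathbb V(G)$. Since $K_N$ is linear in its second argument, the integral of $K_N(A,B)$ over $\Sigma_r$ is $c_rK_N(A_r,B_r)$. Summing over $r$ gives $\mathcal C_N(A,B)=M$. ∎

**Example 3.3.** The graph of [GC22, Proposition 2.2] has the edges $\beta_1\to\alpha_1$ and $\alpha_1\to\alpha_h$ for $h=1,2,3$. With all weights equal to $1$,
$$
K_3(tA_0,B_0)=\begin{bmatrix}1&t&t^2\\0&t&t^2\\0&t&t^2\end{bmatrix},
$$
which is singular for every $t$. For $h=2$, the difference (4) has second row $(0,\,2t,\,2t^2)$ and zeros elsewhere. Its value at $t=1$ minus its value at $t=-1$ is $4U_{2;2,1}$. Four constant systems thus isolate a single entry. ⋄

### 3.2. The characterization

We can now prove [NCG26, Theorem 3.7], with (P) as the only assumption on the parameter space.

**Theorem 3.4.** *Assume (P). A graph $G\in\mathcal G_{n,m}$ with core $G^*$ is structurally averaged controllable if and only if it is accessible and $\mathscr B(\mathcal S_{G^*})$ has a row-saturating matching.*

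*Proof of necessity.* Let $(A,B)\in\mathbb V(G)$ be averaged controllable. By Lemma 2.3, some $\mathcal C_N(A,B)$ has a nonzero $n\times n$ minor. A nonzero term in the expansion of this minor gives nonzero entries at positions $(h;k_h,i_h)$, $h=1,\dots,n$, in distinct columns. By (2), for each $h$ there is a walk of length $k_h$ from $\beta_{i_h}$ to $\alpha_h$. Hence $G$ is accessible.

If $h\le n^*$, this walk stays in $G^*$, since otherwise $\alpha_h$ could be reached from a cycle. As $G^*$ is acyclic, the walk is a path. Its last $k_h$ nodes are distinct state nodes of $G^*$, so $k_h\le n^*$. The positions $(h;k_h,i_h)$ with $h\le n^*$ therefore form a row-saturating matching of $\mathscr B(\mathcal S_{G^*})$. ∎

*Proof of sufficiency.* Call a column $(k,i)$ *available* to $\alpha_h$ if $G$ has a walk of length $k$ from $\beta_i$ to $\alpha_h$. The given matching assigns distinct available columns $(k_h,i_h)$ to the nodes $\alpha_h$ with $h\le n^*$.

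If $h>n^*$, then $\alpha_h$ lies on a cycle or can be reached from one. By accessibility, that cycle can be reached from an input node. Going around the cycle any number of times shows that infinitely many columns are available to $\alpha_h$. So, for $h=n^*+1,\dots,n$ in turn, we can pick an available column $(k_h,i_h)$ that has not yet been used.

Let $N:=\max_h k_h$ and $M:=\sum_{h=1}^nU_{h;k_h,i_h}\in\mathcal P(\mathcal S_N)$. The chosen columns of $M$ are the $n$ standard basis vectors, so $M$ has rank $n$. Theorem 3.1 gives a pair $(A,B)\in\mathbb V(G)$ with $\mathcal C_N(A,B)=M$, and this pair is averaged controllable by Lemma 2.3. ∎

### 3.3. Finite and smooth ensembles

The proof of the main result is complete. It used (P) only to obtain the partition in (5), and varying that step gives two refinements.

**Corollary 3.5.** *Theorem 3.4 remains true if (P) is replaced by the existence of one partition of $\Sigma$ into $n$ measurable sets of positive measure. When the graph conditions hold, the averaged controllable pair can be chosen constant on each of these sets.*

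*Proof.* Only sufficiency needs an argument. By Lemma 3.2, the rank-$n$ matrix $M$ above is a linear combination of Kalman matrices $K_N(A_r,B_r)$, $r=1,\dots,q$, of constant compliant pairs. Hence some $n\times n$ minor of $\sum_r z_rK_N(A_r,B_r)$ is a nonzero polynomial in $z_1,\dots,z_q$, of degree $n$. Choose a monomial with nonzero coefficient, and set all variables that do not occur in it to zero. What remains is a nonzero polynomial in at most $n$ variables, so it is nonzero at some real point. Thus a combination of at most $n$ of the Kalman matrices has rank $n$. Add zero terms to make exactly $n$, and apply (5) and Lemma 2.3. ∎

**Remark 3.6.** The papers [GC22, CG23] work with continuous pairs. Suppose that $\Sigma$ is a smooth manifold of positive dimension and that $\mu$ is a Borel probability measure whose support has nonempty interior. Then the pairs in Theorems 3.1 and 3.4 can even be chosen smooth and compactly supported. Take disjoint nonempty open sets $O_1,\dots,O_q\subseteq\operatorname{supp}\mu$. Choose smooth functions $\varphi_r,\psi_r$ with compact support in $O_r$ such that $\int_\Sigma\varphi_r\,d\mu=1$ and $\psi_r=1$ on the support of $\varphi_r$. In place of (5), put $A:=\sum_r\psi_rA_r$ and $B:=\sum_rc_r\varphi_rB_r$. Then $K_N(A,B)=\sum_rc_r\varphi_rK_N(A_r,B_r)$, whose integral is again $M$. ⋄

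## 4. Conclusion

Under (P), the entries of a truncated averaged controllability matrix that are not structurally zero can be assigned independently, whether or not the graph has cycles. Structural averaged controllability is therefore a matching problem between state nodes and pairs consisting of a walk length and an input. This also explains the role of the core in [CG23, NCG26]: in an accessible graph, its state nodes are exactly those with only finitely many possible partners.

By Corollary 3.5, an ensemble made of $n$ constant systems suffices whenever the graph conditions hold. A single one suffices exactly when the graph is structurally controllable in Lin's sense. A natural further question is how to read the least sufficient number off the graph.

## References

[CG23] X. Chen and B. Gharesifard, *Sparse linear ensemble systems and structural averaged controllability: Single-input case*, arXiv:2312.09083, 2023.

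[Che23] X. Chen, *Controllability issues of linear ensemble systems over multidimensional parameterization spaces*, SIAM J. Control Optim. 61 (2023); arXiv:2003.04529.

[Edm67] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards 71B (1967), 241–245.

[GC22] B. Gharesifard and X. Chen, *Structural averaged controllability of linear ensemble systems*, IEEE Control Systems Letters 6 (2022); arXiv:2104.13839.

[Lin74] C.-T. Lin, *Structural controllability*, IEEE Trans. Automat. Control 19 (1974), 201–208.

[LK06] J.-S. Li and N. Khaneja, *Control of inhomogeneous quantum ensembles*, Phys. Rev. A 73 (2006), 030302.

[NCG26] A. Neshaei Moghaddam, X. Chen, and B. Gharesifard, *Structural averaged controllability for linear ensemble systems: Multi-input case*, arXiv:2607.27706, 2026.

[Zua14] E. Zuazua, *Averaged control*, Automatica 50 (2014), 3077–3087.
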